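\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mr}{\operatorname{minrank}}
\newcommand{\sav}{\operatorname{sav}}
\newcommand{\e}{\mathbf{e}}

\title{Field-Size Independent Reductions of Minrank Problems Can Need Size Exponential in the Saving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal scalar linear index code for a side-information graph on $K$ vertices saves $s=K-\mr$ transmissions. Vaddi and Rajan shrink the minrank computation problem by deleting edges and merging cliques, using rules that do not depend on the field size. We prove limits on all reductions of this kind. For infinitely many $s$, we construct a directed graph with saving $s$ or $s-1$ over every field, in which $O(s^2)$ edges suffice to retain the minrank over any one field, but $2^{\Omega(s)}$ edges are needed to retain it over all finite fields of characteristic two at once. By counting, some graphs of this family cannot be replaced by any graph on $2^{o(s)}$ vertices, subgraph or not, that has the same minranks over these fields up to a common shift. For undirected graphs, $3s$ vertices are known to suffice. We also show that over any fixed finite field the directed problem has no kernel of size polynomial in the saving unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Under this assumption, this answers the minrank case of a question of Haviv. The main tool joins $2^h$ index coding problems into one in which a code with the full saving must choose one of them.
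\end{abstract}

\section{Introduction}
In a single unicast index coding problem (SUICP) \cite{BK}, a transmitter broadcasts to $K$ receivers. Each receiver wants its own message and already holds some of the others. The \emph{side-information graph} $G$ has a vertex for each message, and an edge $(u,v)$ when the receiver of $u$ holds $v$. We then say that $u$ \emph{knows} $v$. Graphs are directed and have no loops, and an undirected edge is a pair of opposite edges.

A matrix \emph{fits} $G$ if it has ones on the diagonal and its other nonzero entries lie on edges of $G$. The least rank of such a matrix over a field $\F$ is $\mr_\F(G)$. It is the length of the shortest scalar linear index code, and it is at least the order $MAIS(G)$ of a maximum acyclic induced subgraph \cite{BBJK}. We write
\begin{align*}
\sav_\F(G)&=K-\mr_\F(G),\\
\tau(G)&=K-MAIS(G).
\end{align*}
Thus the \emph{saving} $\sav_\F(G)$ is at most $\tau(G)$, the least size of a feedback vertex set (a set of vertices meeting every cycle). Both quantities add over disjoint unions.

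Computing the minrank is NP-hard \cite{Peeters}, so it is natural to shrink the graph first. Vaddi and Rajan \cite{VR} introduced the following notion for this purpose.

\begin{definition}
An edge of $G$ is \emph{minrank-critical over $\F$} if deleting it increases $\mr_\F(G)$.
\end{definition}

They show that the edges between two cycle-free cliques can be deleted without changing the minrank \cite[Theorems 2 and 3]{VR}. Their Construction~I then merges each clique into a vertex, which may increase the minrank. Both steps look only at the graph, so one reduced problem serves every field. This is what makes their groupcast code construction independent of the field size. They leave open the search for further properties of minrank that would make its computation more efficient. We ask how small the reduced problem can be made by any such properties.

Edges that are critical for the capacity region were studied by Tahmasbi \textit{et al.} \cite{TSG} and by Arbabjolfaei and Kim \cite{AK}. For small savings, reductions are known to be very effective. Ong \cite{Ong} showed that if $\tau(G)\le 2$, then cycles or a single interlinked cycle attain the minrank over every field. For undirected graphs, Haviv \cite{Haviv} extended work of Dau \textit{et al.} \cite{DSC} by giving a \emph{kernel} for the question whether $\sav_\F(G)\ge s$: a polynomial time reduction to an equivalent question on at most $3s$ vertices. Each of his rules changes the minrank by the same amount over every field. Applying them repeatedly reduces an undirected graph with saving $s$ to at most $3s$ vertices, for all fields at once. Haviv asked whether his results extend to directed graphs.

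We are not aware of an earlier superpolynomial lower bound on the size of reduced minrank problems in terms of the saving. For $\tau(G)$ itself, polynomial kernels have recently been ruled out unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ \cite{DFVS1,DFVS2}. Those results concern only the $MAIS$ bound. From \cite{DFVS2} we borrow the outline of selecting a leaf of a binary tree at a constant cost per level. Our selection has to work against arbitrary linear combinations of messages, and its mechanism is different.

\subsection{Contributions}
All our results concern scalar linear codes.
\begin{itemize}
\item We join $2^h$ graphs with feedback vertex sets of size $k$ into one with a feedback vertex set of size $s=2k+2h$. Over every field, it has saving $s$ if and only if one of the given graphs has saving $k$ (Theorem~\ref{thm:or}).
\item We construct graphs with $\tau(G)=s$ in which all but $O(s^2)$ edges can be deleted over any one field, while $2^{\Omega(s)}$ edges are minrank-critical over some $\F_{2^d}$ (Theorem~\ref{thm:edges}).
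\item We show that any reduction which preserves the minranks over all $\F_{2^d}$ up to a common shift must sometimes output $2^{\Omega(\tau(G))}$ vertices. This is unconditional and allows unlimited running time. A version holds for reductions that lose some transmissions, as Construction~I of \cite{VR} may (Theorem~\ref{thm:any}).
\item Over any fixed finite field, we rule out kernels of size polynomial in the saving for directed graphs, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ (Theorem~\ref{thm:kernel}).
\end{itemize}

Section~\ref{sec2} gives the joining construction. Section~\ref{sec3} derives the lower bounds, and Section~\ref{sec4} concludes. The Appendix gives graphs with saving $s$ and $s^{3-o(1)}$ edges that are minrank-critical over every field.

\section{Minrank of a graph with a given feedback vertex set}
\label{sec2}
In this section, we describe the minrank through a feedback vertex set, and use the description to join graphs.

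Let $S$ be a feedback vertex set of $G$. A \emph{weighting} is a map $w:E(G)\to\F$. If $\mathbf{W}$ is its weighted adjacency matrix, then the matrices $\mathbf{I}-\mathbf{W}$ are exactly those that fit $G$. Let $\e_z$, $z\in S$, be the standard basis of $\F^S$. Since $G-S$ is acyclic, we may define
\begin{align*}
f(z)&=\e_z &&(z\in S),\\
f(u)&=\textstyle\sum_{(u,v)\in E(G)}w(u,v)f(v) &&(u\notin S),\\
g(z)&=\textstyle\sum_{(z,v)\in E(G)}w(z,v)f(v) &&(z\in S).
\end{align*}
The \emph{transfer matrix} $\mathbf{T}$ of $w$ has rows $g(z)$, $z\in S$. The next lemma is the linear form of the standard passage between graphs and multiple unicast networks \cite{Riis}.

\begin{lemma}
\label{lem:transfer}
$\sav_\F(G)=|S|-\min_w\operatorname{rank}(\mathbf{I}-\mathbf{T})$.
\end{lemma}
\begin{proof}
Consider the system $(\mathbf{I}-\mathbf{W})\xi=0$. Its rows outside $S$ hold if and only if $\xi_u=f(u)\cdot\xi_S$ for all $u$. The remaining rows then say that $\xi_S=\mathbf{T}\xi_S$. Hence $\mathbf{I}-\mathbf{W}$ and $\mathbf{I}-\mathbf{T}$ have the same nullity.
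\end{proof}

\begin{definition}
A weighting is \emph{perfect} if $\mathbf{T}=\mathbf{I}$. The pair $(G,S)$ is \emph{tight over $\F$} if it has a perfect weighting, that is, if $\sav_\F(G)=|S|$.
\end{definition}

We use three simple facts. In a tight pair, an edge is minrank-critical if and only if every perfect weighting is nonzero on it. If $\mathbf{T}$ is diagonal and nonsingular, then rescaling the edges that leave $S$ gives a perfect weighting with the same support. Finally, we can \emph{pad} a pair by adding a disjoint cycle of length two and putting one of its vertices in $S$. This affects neither tightness nor the criticality of the old edges.

\subsection{A method to join side-information graphs}
Let $h\ge1$ and let $k\ge2$ be even. For every word $\sigma\in\{0,1\}^h$, let $G_\sigma$ be a graph with a feedback vertex set $S_\sigma=\{z_1,\ldots,z_k\}$. Put $\ell=h+k/2$, and let $\oplus$ be addition modulo two. The following steps define a graph $G$.

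\medskip\noindent
\textbf{Construction A}

\noindent\textit{Step 1:} For every binary word $\sigma$ of length $j\in[0:h]$, take vertices $y^\sigma_{b,i}$ with $b\in\{0,1\}$ and $j<i\le\ell$. We call $j$ their \emph{level} and $b$ their \emph{half}. The vertices of level $0$ are also written $a_{b,i}$.

\noindent\textit{Step 2:} Let $j\in[1:h]$, let $\sigma$ have length $j-1$, and let $b,\epsilon\in\{0,1\}$. Add the edges
\begin{equation}
\label{eq:copy}
y^{\sigma\epsilon}_{b,i}\to y^{\sigma}_{b,i}\qquad(j<i\le\ell),
\end{equation}
and, with $c=b\oplus\epsilon$, the path
\begin{equation}
\label{eq:path}
a_{c,j}\to y^{\sigma\epsilon}_{b,\ell}\to y^{\sigma\epsilon}_{b,\ell-1}\to\cdots\to y^{\sigma\epsilon}_{b,j+1}\to y^{\sigma}_{c,j}.
\end{equation}

\noindent\textit{Step 3:} Number the $k$ pairs $(b,i)$ with $i>h$ from $1$ to $k$. Write $a_r$ and $y^\sigma_r$, $r\in[1:k]$, for the corresponding vertices of levels $0$ and $h$. Add vertices $m_r$ and $x_r$. Let $a_r$ know $m_r$ and $x_r$, let $x_r$ know $m_r$, and let $m_r$ know $x_r$ and all $y^\sigma_r$ with $\sigma\in\{0,1\}^h$.

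\noindent\textit{Step 4:} For each $\sigma\in\{0,1\}^h$, add a copy of the vertices of $G_\sigma-S_\sigma$ and of all edges of $G_\sigma$. In a copied edge, replace $z_r$ by $x_r$ where it is the tail and by $y^\sigma_r$ where it is the head.
\medskip

Let $S$ consist of all $a_{b,i}$ and all $x_r$. Then $|S|=2k+2h$. In $G-S$, an edge leaving a vertex $y^\sigma_{b,i}$ goes to a lower level or to a lower index $i$ in the same level. The other vertices know only such vertices and vertices of their own acyclic copy. Hence $S$ is a feedback vertex set.

The idea is that the two messages $a_{0,j}$ and $a_{1,j}$ must each occupy a path \eqref{eq:path}, and together they block one child of $\sigma$. Step~3 is a butterfly of the kind used in \cite{DZ} to duplicate a demand.

\begin{example}
For $h=1$ and $k=2$, Step~2 gives the following side-information.
\begin{center}
\renewcommand{\arraystretch}{1.3}
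\begin{tabular}{|c|c||c|c|}
\hline
Vertex & Knows & Vertex & Knows\\ \hline
$y^0_{0,2}$ & $a_{0,2},\ a_{0,1}$ & $y^0_{1,2}$ & $a_{1,2},\ a_{1,1}$\\ \hline
$y^1_{1,2}$ & $a_{1,2},\ a_{0,1}$ & $y^1_{0,2}$ & $a_{0,2},\ a_{1,1}$\\ \hline
$a_{0,1}$ & $y^0_{0,2},\ y^1_{1,2}$ & $a_{1,1}$ & $y^0_{1,2},\ y^1_{0,2}$\\ \hline
\end{tabular}
\end{center}
At the receiver of $a_{0,1}$, the messages $a_{0,2}$ and $a_{1,2}$ cannot cancel each other. So in a perfect weighting, one of $y^0_{0,2},y^1_{1,2}$ carries $a_{0,1}$ alone. Likewise, one of $y^0_{1,2},y^1_{0,2}$ carries $a_{1,1}$ alone. Two of the four choices leave no route for $a_{0,2}$ or for $a_{1,2}$. The other two block one child completely.
\end{example}

\begin{theorem}
\label{thm:or}
Let $G$ be given by Construction A and let $s=2k+2h$. The following hold over every field $\F$.
\begin{enumerate}
\item For every $\sigma$, some spanning subgraph of $G$ with at most $|E(G_\sigma)|+O(s^2)$ edges has saving at least $s-k+\sav_\F(G_\sigma)$.
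\item $(G,S)$ is tight if and only if some $(G_\sigma,S_\sigma)$ is tight.
\item If exactly one $(G_\sigma,S_\sigma)$ is tight, then the copies of its minrank-critical edges are minrank-critical in $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\sigma\in\{0,1\}^h$ and an optimal weighting of $G_\sigma$, with transfer matrix $\mathbf{T}_\sigma$. For every nonempty prefix $\rho\epsilon$ of $\sigma$, give weight $1$ to the edges \eqref{eq:copy} of the child $\rho\epsilon$, and to the two paths \eqref{eq:path} through the other child of $\rho$. In Step~3, put $w(a_r,x_r)=-1$, and give weight $1$ to $(a_r,m_r)$, $(x_r,m_r)$, $(m_r,x_r)$ and $(m_r,y_r^\sigma)$. Copy the weighting of $G_\sigma$, changing the sign on edges that leave $S_\sigma$. Give all other edges weight $0$. Then $f(y_r^\sigma)=\e_{a_r}$, $g(a_{b,i})=\e_{a_{b,i}}$ for all $b,i$, and
\[
g(x_r)=\e_{x_r}+\e_{a_r}-\textstyle\sum_{r'}\mathbf{T}_\sigma(r,r')\e_{a_{r'}}.
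\]
So $\mathbf{I}-\mathbf{T}$ and $\mathbf{I}-\mathbf{T}_\sigma$ have equal rank. Only $O(h\ell+k)$ edges outside the copy are used. This proves 1) and the ``if'' part of 2).

Now let $w$ be any perfect weighting of $G$. Let $L_j=\{a_{b,i}:i>j\}$, and let $f_j$ and $g_j$ be the projections of $f$ and $g$ onto the coordinates in $L_j$. We first note two properties, valid for $j\in[0:h]$.

(a) \emph{The vectors $f_j(y)$, with $y$ of level $j$, span $\F^{L_j}$.} Indeed, for $y'$ of a higher level, $f(y')$ is a combination of the vectors $f(y)$ of level $j$. Also $f_j(x_r)=0$. Hence, for each $z\in L_j$, the vector $\e_z=g_j(z)$ is a combination of the $f_j(y)$.

(b) \emph{For $\sigma$ of length $j$, the vector $f_j(y^\sigma_{b,i})$ is supported on $\{a_{b,j+1},\ldots,a_{b,i}\}$.} This is clear for $j=0$. If it holds for $j-1$, then the last vertex of each path \eqref{eq:path} has $f_j=0$. It then follows for $j$ by induction on $i$, using \eqref{eq:copy} and \eqref{eq:path}.

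We claim that for each $j$ there is a word $\sigma$ of length $j$, called \emph{active}, such that $f_j(y^{\sigma'}_{b,i})=0$ for all other words $\sigma'$ of length $j$ and all $b,i$. The empty word is active. Suppose that $\sigma$ is active and has length $j-1$. Write $F_{b,i}=f_{j-1}(y^\sigma_{b,i})$. There are exactly $|L_{j-1}|$ of these vectors, so by (a) they form a basis. By (b), $F_{c,j}$ is a nonzero multiple of $\e_{a_{c,j}}$. Also, $f_{j-1}$ vanishes on the children of all the other words.

Fix $c\in\{0,1\}$. Let $P_\epsilon$ be the product of the weights on the path \eqref{eq:path} from $a_{c,j}$ through the child $\sigma\epsilon$. Let $P_{\epsilon,i}$ be the product on its initial part ending at $y^{\sigma\epsilon}_{c\oplus\epsilon,i}$, and let $\alpha_{\epsilon,i}$ be the weight of the edge \eqref{eq:copy} leaving that vertex. Expanding $g_{j-1}(a_{c,j})$ gives
\[
\e_{a_{c,j}}=(P_0+P_1)F_{c,j}+\sum_{\epsilon}\sum_{i>j}P_{\epsilon,i}\,\alpha_{\epsilon,i}\,F_{c\oplus\epsilon,i}.
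\]
The two values of $\epsilon$ use different halves, so no basis vector occurs twice on the right. Hence $P_0+P_1\ne0$, and all products $P_{\epsilon,i}\alpha_{\epsilon,i}$ are zero. Choose $\epsilon_c$ with $P_{\epsilon_c}\neq0$. Then every $P_{\epsilon_c,i}$ is nonzero, so every $\alpha_{\epsilon_c,i}$ is zero. On the half $c\oplus\epsilon_c$ of the child $\sigma\epsilon_c$, the vectors $f$ are therefore multiples of $f(y^\sigma_{c,j})$, and $f_j$ vanishes there.

Suppose that $\epsilon_0\ne\epsilon_1$. Then $0\oplus\epsilon_0=1\oplus\epsilon_1$; call this bit $b$. Now $f_j$ vanishes on the half $b$ of both children of $\sigma$, and thus on the half $b$ of the whole level. By (b), no vector $f_j(y)$ of level $j$ has a nonzero coordinate at $a_{b,\ell}$. This contradicts (a). So $\epsilon_0=\epsilon_1$, and $f_j$ vanishes on both halves of $\sigma\epsilon_0$. The other child is active, which proves the claim.

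Let $\sigma$ be the active word of length $h$. By (a), the vectors $F_r=f_h(y^\sigma_r)$ form a basis, and $f_h$ vanishes on the copies of $G_{\sigma'}-S_{\sigma'}$ for $\sigma'\ne\sigma$. Put $\mu_r=w(m_r,y^\sigma_r)$ and $\eta_r=w(x_r,m_r)$, so that $f_h(m_r)=\mu_rF_r$. Since $g_h(a_r)\ne0$, we have $\mu_r\ne0$. The coordinate $x_r$ of $g(x_r)$ can come only from $m_r$, so $\eta_r\neq0$. Let $\mathbf{T}_\sigma$ now be the transfer matrix of the weighting that $w$ induces on $G_\sigma$. Then
\[
0=g_h(x_r)=\eta_r\mu_rF_r+\textstyle\sum_{r'}\mathbf{T}_\sigma(r,r')F_{r'}.
\]
So $\mathbf{T}_\sigma$ is diagonal and nonsingular. Hence $G_\sigma$ has a perfect weighting that uses only edges on whose copies $w$ is nonzero. This completes the proof of 2), and proves 3).
\end{proof}

\section{Lower bounds for reductions of the minrank computation problem}
\label{sec3}
In this section, we apply Construction A to graphs that are tight over different fields, and then to graphs that encode an NP-hard problem.

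\subsection{Graphs that detect a root of unity}
Polynomial equations can be encoded in network coding problems \cite{DFZ}, and sum-networks can be converted to multiple unicast networks \cite{RD}. The next two lemmas are versions of these ideas with the size bounds that we need.

A \emph{sum-network} $N$ of order $n$ is an acyclic graph with $n$ \emph{sources} $a_i$, which know no vertex, and $n$ further vertices $t_j$, the \emph{terminals}, which no vertex knows. A weighting defines vectors $f$ as before, starting from $f(a_i)=\e_{a_i}$. It is \emph{summing} if $f(t_j)=\sum_i\e_{a_i}$ for every $j$. Form $G_N$ by adding vertices $c_1,\ldots,c_n$ and $u$, and let $S_N$ consist of all $a_i$ and $c_j$. The vertex $u$ knows all of $S_N$. Each $a_i$ knows $u$ and the rest of $S_N$. Each $c_j$ knows $u$, $t_j$ and the other $c_{j'}$.

\begin{lemma}
\label{lem:sum}
$(G_N,S_N)$ is tight over $\F$ if and only if $N$ has a summing weighting over $\F$. In that case, the edges leaving $u$ are minrank-critical, and so is each edge of $N$ on which all summing weightings are nonzero.
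\end{lemma}
\begin{proof}
Given a summing weighting, take $f(u)=\sum_{z\in S_N}\e_z$. Each $z\in S_N$ obtains $\e_z$ by subtracting from $f(u)$ the other vectors it knows.

Conversely, take a perfect weighting. The coordinate $z$ of $g(z)$ comes only from $u$, so $w(z,u)w(u,z)=1$ for all $z\in S_N$. Put $\lambda_i=w(u,a_i)\neq0$. The source coordinates of $g(c_j)$ vanish, so $f(t_j)$ is a nonzero multiple of $\sum_i\lambda_i\e_{a_i}$. Rescaling the edges of $N$ that enter the sources and those that leave the terminals gives a summing weighting with the same support in $N$.
\end{proof}

\begin{lemma}
\label{lem:root}
For every odd prime $p<2^h$, there is a graph $H_p$ with $O(h)$ vertices and a feedback vertex set of size $16h$, such that the pair is tight over $\F$ if and only if $\F$ has an element of multiplicative order $p$. Some vertex outside this set has two outgoing edges that are minrank-critical over all such fields.
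\end{lemma}
\begin{proof}
The binary expansion of $p$ gives integers $1=n_0<n_1<\cdots<n_t=p$ with $t\le2h-2$ and $n_i=n_{i-1}+n_{r(i)}$, where $r(i)\in\{0,i-1\}$. Take two groups of nonzero unknowns,
\[
\Gamma_1=\{\lambda,\lambda_0,\ldots,\lambda_{t-1}\},\qquad \Gamma_2=\{\nu,\nu_1,\ldots,\nu_t\},
\]
and let $\lambda_t$ stand for $\lambda$. Let $\mathcal{E}$ be the set of equations
\begin{equation}
\label{eq:system}
\frac{\lambda_i}{\lambda_{i-1}}+\frac{\nu_i}{\nu}=1,\qquad
\frac{\lambda_{r(i)}}{\lambda}+\frac{\nu_i}{\nu}=1\qquad(1\le i\le t).
\end{equation}
In a solution, put $\omega=\lambda_0/\lambda$. Induction gives $\lambda_i/\lambda=\omega^{n_i}$, so $\omega^p=1$. Also $\omega=1-\nu_1/\nu\ne1$. Conversely, an element $\omega$ of order $p$ gives the solution $\lambda=\nu=1$, $\lambda_i=\omega^{n_i}$, $\nu_i=1-\omega^{n_{r(i)}}\ne0$.

Define a sum-network with sources and terminals both indexed by $I=\Gamma_1\cup\Gamma_2\cup\mathcal{E}$, and with two more vertices $v_1,v_2$. For $i\in\Gamma_m\cup\mathcal{E}$, let $v_m$ know $a_i$ and let $t_i$ know $v_m$. Denote the weights of these edges by $\alpha_m(i)$ and $\beta_m(i)$. The following pairs are \emph{tested}: $(i,i)$ for all $i\in I$, and $(\gamma,e)$ and $(e,\gamma')$ whenever $\gamma/\gamma'$ is a term of the equation $e$. Let $t_i$ know $a_j$ whenever $(i,j)$ is not tested.

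These last edges can supply any coefficient. So a summing weighting exists if and only if we can make $\sum_m\beta_m(i)\alpha_m(j)=1$ on all tested pairs, where absent edges count as zero. For $\gamma\in\Gamma_m$, regard $\alpha_m(\gamma)$ as the value of $\gamma$. The pair $(\gamma,\gamma)$ says that this value is nonzero and that $\beta_m(\gamma)=1/\gamma$. If $\gamma/\gamma'$ is the term of $e$ from $\Gamma_m$, the pairs $(\gamma,e)$ and $(e,\gamma')$ say that $\alpha_m(e)=\gamma$ and $\beta_m(e)=1/\gamma'$. The pair $(e,e)$ is then exactly the equation $e$. Thus a summing weighting exists if and only if \eqref{eq:system} is solvable.

Since $|I|=4t+2\le8h$, Lemma~\ref{lem:sum} and padding give $H_p$. The required vertex is $u$.
\end{proof}

\begin{lemma}
\label{lem:primes}
For $h\ge4$, there are $M\ge 2^{h/2}/(4h^2)$ odd primes $p_1,\ldots,p_M<2^h$ and integers $d_1,\ldots,d_M<2^h$ such that $\F_{2^{d_i}}$ has an element of order $p_j$ if and only if $i=j$.
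\end{lemma}
\begin{proof}
The field $\F_{2^d}$ has an element of order $p$ if and only if the order of $2$ modulo $p$ divides $d$. Chebyshev's bound gives at least $2^{h-1}/h$ primes below $2^h$, hence at least $2^{h-2}/h$ odd ones. The primes for which $2$ has order $d$ divide $2^d-1$ and are $1$ modulo $d$. So at most $\min(d,2^h/d)\le2^{h/2}$ of them lie below $2^h$. Hence at least $2^{h/2}/(4h)$ different orders occur. Each has fewer than $h$ prime factors, counted with multiplicity, so at least $2^{h/2}/(4h^2)$ have the same number. None of these divides another. Take them as the $d_i$, with one prime $p_i$ for each.
\end{proof}

\subsection{Reductions that are independent of the field size}
Fix $h\ge4$ and put $k=16h$, so that $s=34h$. Let $H_0$ consist of $k-1$ disjoint cycles of length two and an isolated vertex. As its feedback vertex set, take one vertex from each component. Its saving is $k-1$ over every field.

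For nonempty $\Pi\subseteq\{p_1,\ldots,p_M\}$, let $G_\Pi$ be obtained by Construction A from one copy of $H_p$ for each $p\in\Pi$ and $2^h-|\Pi|\ge1$ copies of $H_0$. It has $O(h2^h)$ vertices. By Theorem~\ref{thm:or}, its saving is $s$ if $\F$ has an element of order $p$ for some $p\in\Pi$, and $s-1$ otherwise. In particular, $\tau(G_\Pi)=s$ and
\begin{equation}
\label{eq:sav}
\sav_{\F_{2^{d_i}}}(G_\Pi)=\begin{cases}s&\text{if }p_i\in\Pi,\\ s-1&\text{if }p_i\notin\Pi.\end{cases}
\end{equation}

\begin{theorem}
\label{thm:edges}
For every $h\ge4$, there is a graph $G$ with $\tau(G)=s=34h$, and with saving $s$ or $s-1$ over every field, such that:
\begin{enumerate}
\item for each field $\F$, some spanning subgraph with $O(s^2)$ edges has the same minrank as $G$ over $\F$;
\item a spanning subgraph with the same minrank as $G$ over every $\F_{2^d}$ has at least $2^{h/2}/(4h^2)=2^{\Omega(s)}$ vertices of out-degree two or more.
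\end{enumerate}
\end{theorem}
\begin{proof}
Take $G=G_\Pi$ with $\Pi=\{p_1,\ldots,p_M\}$. For 1), apply part 1) of Theorem~\ref{thm:or} to a tight $H_p$ if there is one, and to $H_0$ otherwise. These graphs have $O(h^2)$ edges.

Over $\F_{2^{d_i}}$, the only tight graph among those joined is $H_{p_i}$. By Lemma~\ref{lem:root} and part 3) of Theorem~\ref{thm:or}, a vertex of its copy has two outgoing edges that are minrank-critical in $G$ over this field. These $M$ vertices are distinct, and a subgraph as in 2) must keep both edges of each.
\end{proof}

Thus no rule that deletes edges without knowing the field size can bring this graph below exponential size. Allowing other operations does not remove the obstacle. In the next theorem, $G'$ is any graph at all. The shift $c$ accounts for transmissions that a reduction sets aside, and $t-1$ is the loss that it may incur.

\begin{theorem}
\label{thm:any}
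For all $h\ge4$ and $t\ge1$, there is a graph $G$ with $O(th2^h)$ vertices and $\tau(G)=34ht$ that has the following property. If a graph $G'$ and an integer $c$ satisfy
\begin{equation}
\label{eq:approx}
c\le\mr_{\F_{2^d}}(G')-\mr_{\F_{2^d}}(G)\le c+t-1
\end{equation}
for all $d<2^h$, then $G'$ has at least $2^{h/4}/(2h)$ vertices.
\end{theorem}
\begin{proof}
For each nonempty $\Pi$, consider the disjoint union of $t$ copies of $G_\Pi$. By \eqref{eq:sav}, for some integer $\rho$ its minrank over $\F_{2^{d_i}}$ is $\rho$ if $p_i\in\Pi$ and $\rho+t$ otherwise.

Suppose that each of these graphs satisfies \eqref{eq:approx} with some $G'$ on at most $n$ vertices. By adding isolated vertices and changing $c$, we may assume that $G'$ has exactly $n$. With $\theta=\min(n,\rho+c+t-1)$, we have
\[
\Pi=\{p_i:\mr_{\F_{2^{d_i}}}(G')\le\theta\}.
\]
Since $\Pi$ is nonempty, $\theta\in[1:n]$. The pair $(G',\theta)$ determines $\Pi$, so
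\[
2^{M-1}\le2^M-1\le n\,2^{n(n-1)}\le2^{n^2-1}.
\]
Therefore $n\ge\sqrt M\ge2^{h/4}/(2h)$.
\end{proof}

For $t=1$, Theorem~\ref{thm:any} says that an exact reduction needs $2^{\Omega(\tau(G))}$ vertices in the worst case. For $t=h$, it says that even a reduction which may lose up to $\sqrt{\tau(G)/34}-1$ transmissions needs $2^{\Omega(\sqrt{\tau(G)})}$ vertices.

\begin{note}
Theorems~\ref{thm:edges} and~\ref{thm:any} also hold with all prime fields in place of the fields $\F_{2^d}$. By Dirichlet's theorem, there is a prime $q_i$ that is $1$ modulo $p_i$ and $2$ modulo every other $p_j$. Use $\F_{q_i}$ in place of $\F_{2^{d_i}}$.
\end{note}

\begin{note}
An SUICP is a groupcast problem, and the conversion in Step~1 of Construction~II of \cite{VR} leaves it unchanged. So these bounds also apply to groupcast problems reduced in that way.
\end{note}

\subsection{Reductions over a fixed field}
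When the field is known, a reduction with unlimited time can simply compute the minrank. We therefore consider reductions that run in polynomial time. We use two known results.

Peeters \cite{Peeters} proved that, for every finite field $\F$, it is NP-complete to decide whether an undirected graph has minrank at most $3$ over $\F$.

Fortnow and Santhanam \cite{FS} proved the following. Suppose that a polynomial time algorithm maps every list of Boolean formulas, each of length at most $n$, to a string of length $n^{O(1)}$ that determines whether some formula in the list is satisfiable. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Our use of this result follows the cross-composition method \cite{BJK}.

\begin{theorem}
\label{thm:kernel}
Fix a finite field $\F$. Suppose that a polynomial time algorithm maps every graph $G$, given with a feedback vertex set of size $s$, to a string of length $s^{O(1)}$ that determines whether $\mr_\F(G)\le K-s$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.
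\end{theorem}
\begin{proof}
Take a list of $m$ formulas, each of at most $n$ bits. After removing repetitions, $m\le2^{n+1}$. In polynomial time, convert each formula to a graph $H$ on $n^{O(1)}$ vertices such that $\mr_\F(H)\le3$ if and only if the formula is satisfiable.

Add to $H$ three vertices, each of which knows, and is known by, exactly the vertices of $H$. Then $V(H)$ is a feedback vertex set. The transfer matrices are the matrices $\mathbf{W}+\mathbf{B}\mathbf{A}$, where $\mathbf{I}-\mathbf{W}$ fits $H$, and $\mathbf{B}$ and $\mathbf{A}$ are arbitrary with three columns and three rows respectively. So the new pair is tight if and only if $\mr_\F(H)\le3$.

Pad these pairs so that their feedback vertex sets have a common even size $k=n^{O(1)}$. Let $h=\max(1,\lceil\log_2m\rceil)\le n+1$, and repeat a pair until there are $2^h\le 2m$ of them. Construction A takes polynomial time and gives $s=2k+2h=n^{O(1)}$. By Theorem~\ref{thm:or}, its graph has minrank at most $K-s$ if and only if some formula is satisfiable. Applying the assumed algorithm gives the map required in \cite{FS}.
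\end{proof}

In particular, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the minrank kernel of \cite[Theorem 1.3]{Haviv} does not extend to directed graphs, even over $\F_2$ and with any polynomial in place of $3s$.

\section{Conclusion and discussions}
\label{sec4}
Minrank problems on undirected graphs can be reduced, independently of the field, to a number of vertices linear in the saving. We showed that directed graphs can require an exponential number, already within characteristic two. For the graphs of Theorem~\ref{thm:edges}, the cost comes from field-size independence itself, since quadratically many edges suffice over each single field.

We have not proved a matching upper bound, nor tried to optimize the constants in the exponents. The graph in Theorem~\ref{thm:any} is obtained by counting and is not explicit. Our proofs do not cover vector linear or nonlinear codes, so they leave the nonlinear cases of Haviv's question open. For edge deletion over one fixed field with unlimited time, our best lower bound is the nearly cubic one in the Appendix. It would be interesting to know whether polynomially many edges always suffice there, once paths are shortened.

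\appendix
\begin{center}
EDGES THAT ARE MINRANK-CRITICAL OVER EVERY FIELD
\end{center}

Part 1) of Theorem~\ref{thm:edges} might suggest that $O(s^2)$ branching vertices always suffice over one field. We show that they do not. We use the progression-free construction of Ruzsa and Szemer\'edi \cite{RS}. Forcing edges by unique paths is a familiar device for reachability preservers \cite{AB}.

\begin{theorem}
For infinitely many $s$, there is a graph with saving $s$ over every field in which $s^{3-o(1)}$ vertices each have two outgoing edges that are minrank-critical over every field.
\end{theorem}
\begin{proof}
By Behrend's theorem \cite{Behrend}, there is a set $B\subseteq[1:n]$ of even size $2b=n^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Take sources $a_1,\ldots,a_{2n}$ and terminals $t_{n+1},\ldots,t_{3n}$. For each $m\in[n+1:2n]$, take a $b\times b$ grid with edges directed rightwards and downwards. Label its $2b$ lines (rows and columns) by the elements of $B$. For the line labelled $d$, let $t_{m+d}$ know its first vertex, let its last vertex know $a_{m-d}$, and \emph{mark} the pair $(m+d,m-d)$. Let $t_i$ know $a_j$ for every unmarked pair $(i,j)$. This is a sum-network $N$ of order $2n$.

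Consider a path from $t_{m+d}$ to $a_{m-d}$ for a marked pair. It enters some grid $m'$ at the start of a line $d_1$ and leaves it at the end of a line $d_2$. Then $m'+d_1=m+d$ and $m'-d_2=m-d$, so $d_1+d_2=2d$. Hence $d_1=d_2=d$ and $m'=m$. The only path in a grid between the ends of a line is that line. Thus each marked pair is joined by exactly one path, and every summing weighting is nonzero on all edges of these paths.

Giving those edges weight $1$, and correcting the unmarked pairs by their direct edges, yields a summing weighting over every field. By Lemma~\ref{lem:sum}, $G_N$ has saving $s=4n$, and both edges leaving each grid vertex are minrank-critical. There are $nb^2=s^{3-o(1)}$ grid vertices.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK}
Y. Birk and T. Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
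\bibitem{BBJK}
Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{Peeters}
R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \textit{Combinatorica}, vol. 16, no. 3, 1996.
\bibitem{VR}
M. B. Vaddi and B. S. Rajan, ``A field-size independent code construction for groupcast index coding problems,'' arXiv:1901.00164, 2019.
\bibitem{TSG}
M. Tahmasbi, A. Shahrasbi, and A. Gohari, ``Critical graphs in index coding,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 33, no. 2, 2015.
\bibitem{AK}
F. Arbabjolfaei and Y.-H. Kim, ``On critical index coding problems,'' arXiv:1504.06760, 2015.
\bibitem{Ong}
L. Ong, ``Optimal finite-length and asymptotic index codes for five or fewer receivers,'' arXiv:1606.05982, 2016.
\bibitem{Haviv}
I. Haviv, ``Kernels for storage capacity and dual index coding,'' arXiv:2504.12274, 2025.
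\bibitem{DSC}
S. H. Dau, V. Skachek, and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 3, 2014.
\bibitem{DFVS1}
``Directed Feedback Vertex Set has no polynomial kernel,'' arXiv:2612.15451, 2026.
\bibitem{DFVS2}
``A polynomial compression lower bound for Directed Feedback Vertex Set,'' arXiv:2612.13108, 2026.
\bibitem{Riis}
S. Riis, ``Information flows, graphs and their guessing numbers,'' \textit{Electron. J. Combin.}, vol. 14, R44, 2007.
\bibitem{DZ}
R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, no. 11, 2006.
\bibitem{DFZ}
R. Dougherty, C. Freiling, and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{RD}
B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.
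\bibitem{FS}
L. Fortnow and R. Santhanam, ``Infeasibility of instance compression and succinct PCPs for NP,'' \textit{J. Comput. Syst. Sci.}, vol. 77, no. 1, 2011.
\bibitem{BJK}
H. L. Bodlaender, B. M. P. Jansen, and S. Kratsch, ``Kernelization lower bounds by cross-composition,'' \textit{SIAM J. Discrete Math.}, vol. 28, no. 1, 2014.
\bibitem{RS}
I. Z. Ruzsa and E. Szemer\'edi, ``Triple systems with no six points carrying three triangles,'' \textit{Colloq. Math. Soc. J\'anos Bolyai}, vol. 18, 1978.
\bibitem{AB}
A. Abboud and G. Bodwin, ``Reachability preservers: New extremal bounds and approximation algorithms,'' in \textit{Proc. SODA}, 2018.
\bibitem{Behrend}
F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \textit{Proc. Nat. Acad. Sci. USA}, vol. 32, 1946.
\end{thebibliography}
\end{document}
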